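# Learning Distributions from Random Walks of Hidden Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning where a random walk ends when the graph and the starting point are known, but the distribution of the number of steps is not. On a directed graph with $N$ nodes this can require $\Omega(N/\epsilon^2)$ samples. We show that on undirected graphs the worst-case sample complexity is $\Theta(\epsilon^{-5/2}\log N)$ for $\epsilon\ge 1/\log N$, and we determine it up to a constant factor for all $\epsilon$ down to $N^{-c}$. A polynomial-time algorithm attains the optimal number of samples. We also find the sample complexity when both the lengths and the starting points are hidden.

## 1 INTRODUCTION

In this paper, we consider the random walk distributions of Ergün, Kumar and Rubinfeld [6]. Such a distribution has three parameters: a transition matrix $P$, a distribution $K$ on starting nodes (the *centers*), and a distribution $L$ on lengths. A sample is the last node of the walk. Two learning problems are singled out in [6], one in which $K$ is hidden and one in which $P$ is hidden. We ask what happens when the third parameter is hidden, and call this the *hidden lengths* problem.

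For directed graphs, knowing $P$ and $K$ may be of no help. On a directed $N$-cycle with one center, every distribution on the nodes arises from some $L$, so $\Theta(N/\epsilon^2)$ samples are needed for $L_1$ error $\epsilon$.

Undirected graphs behave differently, even though $L$ is arbitrary and may have unbounded support. Let
$$\Phi=\Phi(N,\epsilon)=(\ln N)^{3/2}\sqrt{\ln\Big(1+\frac1{\epsilon\ln N}\Big)} .$$
We show that for $N^{-c}\le\epsilon\le c$ the worst-case sample complexity is $\Theta(\Phi/\epsilon^2)$. When $\epsilon\ge1/\ln N$, this is
$$\Theta\big(\epsilon^{-5/2}\log N\big).$$
The upper bound holds on every undirected graph, with no assumption on degrees, expansion or condition numbers. It is achieved in time polynomial in $N$. The lower bound holds against learners with unlimited time, on a simple connected graph with one known center.

Next, we hide $k$ centers as well, and show that the sample complexity becomes $\Theta((\Phi+k\log N)/\epsilon^2)$ for $k\le N^c$. The second term is necessary even when the length is known. Thus, once $k\ge\epsilon^{-1/2}$, hiding the lengths costs only a constant factor in worst-case sample size.

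The upper bound starts from an inequality that bounds the second time derivative of a reversible walk by the relative entropy it loses. There is only $O(\log N)$ entropy to lose. As a result, the lengths split into $O(\log N)$ stretches, and on each of them our task resembles the estimation of a convex function of one variable. That is a classical source of the exponent $5/2$ [7]. For the lower bound, we build a graph in which, at every time scale, a small fraction of the walks runs through an accurate clock. We then use very short walks as camouflage that makes the clocks hard to read.

We do not optimize the exponent of the running time. Our hard graphs have large degrees, and we leave the bounded-degree case open.

### 1.1 APPLICATIONS AND RELATED WORK

**Graph Diffusions.** Personalized PageRank and the heat kernel correspond to geometric and Poisson lengths. Arbitrary weights on the lengths give *generalized PageRank*, and Li, Chien and Milenkovic [12] study how to choose the weights on random graph models. Our result says how many sampled nodes are needed to learn an unknown diffusion with nonnegative weights.

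**Low-Rank Approximation.** We know of no earlier treatment of hidden lengths. The best bound we can derive from the literature uses a theorem of Beckermann and Townsend [2]: a Krylov matrix with $T$ columns and Hermitian argument has $\eta$-rank $O(\log T\log(1/\eta))$. Taking $T$ and $1/\eta$ polynomial in $N$ and applying the minimum distance estimate [5] gives $O(\epsilon^{-2}\log^2N)$ samples. Our bound improves on this whenever $\epsilon=N^{-o(1)}$, and by a factor of $\log N$ for constant $\epsilon$.

**Speed Limits.** Thermodynamic uncertainty relations bound the *first* time derivative of a continuous-time chain by its entropy production; see Koyuk and Seifert [10] and Nishiyama and Hasegawa [14]. Lemma 5 is a second-order inequality of this kind, and its potential function contains their Fisher information as one term. Biased walks are studied as clocks by Barato and Seifert [1].

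## 2 PRELIMINARIES

From now on, graphs are simple and undirected, with no isolated nodes. We assume that $N$ is larger than an absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. Distributions are column vectors, and $P$ is the column-stochastic matrix of the simple random walk. Absolute values, maxima and inequalities of vectors are taken entrywise. KL-divergence uses natural logarithms.

Besides standard concentration bounds and Fano's inequality, we use three known results.

**Fact 1** (Liskevich and Perelmuter [13]; see [8, Theorem 1]) *Let $e^{-tA}$ be a Markov semigroup that is self-adjoint on $L^2(\pi)$, and let $1<\alpha<\infty$. Then $e^{-zA}$ is a contraction on $L^\alpha(\pi)$ whenever $|\arg z|\le\arccos|1-2/\alpha|$.*

**Fact 2** ([5, Chapter 6]) *Given $M\ge2$ explicit distributions and $O(\epsilon^{-2}\log M)$ samples from $p$, one can select one of them in polynomial time so that, with probability $0.99$, its $L_1$ distance to $p$ is at most $\epsilon$ plus three times the smallest such distance.*

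**Fact 3** (a consequence of Borell's lemma [4]) *If $Y$ is a linear function of a uniform point in a symmetric convex body, then $(\mathrm E\,Y^2)^{1/2}\le C\,\mathrm E|Y|$.*

## 3 THE HIDDEN LENGTHS MODEL

As in [6], for a distribution $L$ on the positive integers we write
$$\mathrm{rw}(P,L,K)=\sum_{t\ge1}L(t)P^tK .$$

**Definition 4** *In the* hidden lengths *problem, the learner is given $P$, $K$ and independent samples from $p=\mathrm{rw}(P,L,K)$. In the problem with* hidden lengths and $k$ hidden centers*, $K$ is also unknown, and is supported on at most $k$ nodes. The learner $\epsilon$-learns if, for every such target, it outputs a distribution $q$ with $\|q-p\|_1\le\epsilon$ with probability at least $2/3$.*

Repetition and Fact 2 reduce the failure probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$. Our hypotheses have the form $\mathrm{rw}(P,L',K')$ with lengths $O(N^5)$, so they provide both a generator and an evaluator of size polynomial in $N$.

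## 4 SMOOTHNESS IN THE LENGTH

Fix a graph with at most $N$ nodes, and put
$$n=2\ln N,\qquad Q=P^2,\qquad A=I-Q .$$
Let $\pi$ be the distribution proportional to the degrees, so that $\pi\ge e^{-n}$. In this section only, we identify a vector $\mu$ with its density $f=\mu/\pi$, and take norms and expectations with respect to $\pi$. This preserves $L_1$ norms. We have $\|g\|_1\le\|g\|_\alpha\le e^{n(1-1/\alpha)}\|g\|_1$ for $\alpha\ge1$.

If $q(x,y)$ is the two-step transition probability from $x$ to $y$, then $Af(x)=\sum_yq(x,y)(f(x)-f(y))$. The operator $A$ is self-adjoint with spectrum in $[0,1]$. With $c_{xy}=\pi(x)q(x,y)=c_{yx}$ and $\nabla g=g(x)-g(y)$,
$$\mathcal E(g,h):=\mathrm E[g\,Ah]=\sum_{\{x,y\}}c_{xy}\nabla g\,\nabla h .$$
For a probability density $f$, let $f_t=e^{-tA}f$ and $H(f)=\mathrm E[f\ln f]\in[0,n]$.

**Lemma 5** $\;t^2\|A^2f_t\|_1\le1+72\,\big(H(f)-H(f_t)\big)$.

**Proof.** By continuity we may assume $f>0$. We drop the subscript $t$ and define
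$$u=-tAf,\qquad v=t^2A^2f,\qquad s=u/f,\qquad g=f(1+s^2).$$
Then $u'=-Au-Af$, and direct differentiation gives
$$v'=-Av-2Au,\qquad g'=-Ag-\Gamma-2sAf,$$
where $\Gamma(x)=\sum_yq(x,y)f(y)(s(x)-s(y))^2\ge0$.

Let $W=(v,g)\in\mathbb R^2$ and $\nu=(\nu_1,\nu_2)=W/|W|$, where $|W|$ is the Euclidean length. Consider the potential $\Psi=\mathrm E|W|+3\,\mathrm Eg$. Since $\nu_2\Gamma\ge0$,
$$\Psi'\le-\mathcal E(\nu,W)-2\mathcal E(\nu_1,u)-2\mathcal E(\nu_2s,f)-3\,\mathrm E\Gamma-6\mathcal E(s,f),$$
where $\mathcal E(\nu,W)$ is summed over the two coordinates.

We bound the coefficient of each $c_{xy}$ on the right. Name the pair so that $F:=f(x)\ge f(y)$, put $\sigma=|s(x)|$, and let
$$X=\sqrt{F(1+\sigma^2)}\,|\nabla\nu|,\qquad Y=\sqrt F\,|\nabla s|,\qquad Z=|\nabla f|/\sqrt F .$$
We have
$$\nabla\nu\cdot\nabla W=\tfrac12\big(|W(x)|+|W(y)|\big)|\nabla\nu|^2\ge X^2/2,$$
$$|\nabla u|\le\sigma|\nabla f|+F|\nabla s|,\qquad|\nabla(\nu_2s)|\le\sigma|\nabla\nu|+|\nabla s| .$$
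The coefficient of $c_{xy}$ in $\mathrm E\Gamma$ is $(f(x)+f(y))(\nabla s)^2\ge Y^2$. The total coefficient is therefore at most
$$-\tfrac12X^2+X(4Z+2Y)+8YZ-3Y^2\le8Z^2+16YZ-Y^2\le72Z^2 .$$
Since $Z^2\le\nabla f\,\nabla\ln f$, we get $\Psi'\le72\,\mathcal E(f,\ln f)=-72\frac{d}{dt}H(f_t)$. Finally, $\Psi(0)=4$ and $\Psi(t)\ge\|v\|_1+3$. □

We pass to discrete time and to higher derivatives by a contour integral, as in analytic depoissonization [9].

**Lemma 6** *For integers $t\ge1000n$ and $0\le r\le n$ (with $0^0=1$),*
$$\|A^rQ^te^{tA/2}\|_{1\to1}\le C^{r+1}\big(\sqrt{rn}/t\big)^r .$$

**Proof.** Let $\theta=\arg z\in(-\pi/2,\pi/2)$. Fact 1 with $2/\alpha-1=\cos\theta$ gives
$$\|e^{-zA}\|_{1\to1}\le e^{n(1-\cos\theta)/2}\le e^{n\theta^2/4}.$$
Hence $E(z)=e^{-(z-t/2)A}$ satisfies
$$\|E(z)\|_{1\to1}\le\exp\big(4n|z-t|^2/t^2\big)\qquad\text{for }|z-t|\le t/4. \tag{1}$$
Extracting the coefficient of $z^t$ in $e^{zQ}$, we find
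$$A^rQ^te^{tA/2}=\frac{t!}{2\pi i}\oint_{|z|=t}e^zA^rE(z)\,\frac{dz}{z^{t+1}} .$$
By Stirling's formula, the norm in question is at most
$$C\sqrt t\int_{-\pi}^{\pi}e^{t(\cos\phi-1)}\,\|A^rE(te^{i\phi})\|_{1\to1}\,d\phi .$$

First let $|\phi|\le1/8$. Up to sign, $A^rE$ is the $r$th derivative of $E$. Cauchy's estimate on a circle of radius $(t/8)\sqrt{r/n}$, together with (1), bounds its norm by $(10\sqrt{rn}/t)^re^{8n\phi^2}$. (For $r=0$, use (1) directly.) Since $1-\cos\phi\ge\phi^2/5$, the integrand is at most $(10\sqrt{rn}/t)^re^{-t\phi^2/10}$, which gives the required contribution.

Now let $|\phi|>1/8$. The spectral theorem gives
$$e^{t(\cos\phi-1)}\|A^rE(te^{i\phi})\|_{2\to2}\le\max\{e^{t(\cos\phi-1)},e^{-t/2}\}\le e^{-t/320}.$$
This range contributes at most $C\sqrt t\,e^{n/2-t/320}\le Ce^{-t/1000}\le C(1000r/t)^r$, and $r\le\sqrt{rn}$. □

Let $\Delta_T=H(f_{T/4})-H(f_{T/2})$. These quantities are nonnegative, and their sum over all powers of two $T$ is at most $n$.

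**Corollary 7** *Let $B_r=\lceil(C_0\sqrt{rn})^r/n\rceil$ for a large enough constant $C_0$. For integers $s\ge T\ge1000n$ and $2\le r\le n+2$,*
$$T^r\|A^rQ^sf\|_1\le(1+\Delta_T)B_r .$$

**Proof.** As $Q$ is a contraction, we may take $s=T$. Write $A^rQ^Tf=(A^{r-2}Q^Te^{TA/2})\,A^2f_{T/2}$. Apply Lemma 6 to the operator, and Lemma 5, started from $f_{T/4}$, to the vector. □

Note that $B_2$ is an absolute constant.

## 5 HIDDEN LENGTHS VIA LEAST SQUARES

We describe a learner with error $O(\epsilon)$, to be run with $\epsilon$ divided by a constant. Set
$$r=2+\big\lfloor\max\{0,\ln(1/(\epsilon n))\}\big\rfloor\le n+2 .$$

**Stretches.** A walk of length $2s+1$ or $2s+2$ has distribution $Q^sf$, where $f=PK$ or $f=P^2K$ respectively. We call $s$ the *index* of the length. Let $T_0$ and $T_1$ be the least powers of two that are at least $1000n$ and $N^5$. For each parity separately, we partition the indices below $T_1$ into intervals called *stretches*, and give each stretch $I$ a weight vector $W_I$.

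Each index $s<T_0$ is a stretch by itself, with $W_I=Q^sf$. For each power of two $T\in[T_0,T_1)$, let $h\le T$ be the largest power of two such that
$$h^2\|A^2Q^Tf\|_1\le B_2\qquad\text{and}\qquad h^r\|A^rQ^Tf\|_1\le B_r . \tag{2}$$
Cut $[T,2T)$ into stretches of size $h$, and put
$$W_I=\max_{s\in I}Q^sf+\frac{h^{r-1}}{B_r}\sum_{s\in I}|A^rQ^sf| .$$
By Corollary 7, every $h\le T/(1+\Delta_T)$ satisfies (2), so $T/h\le2(1+\Delta_T)$. The total number $J$ of stretches is therefore $O(n)$.

**Budgets.** A *budget* is a vector $b=(b_I)$ of positive integer multiples of $1/J$ with sum at most $2$. There are at most $8^J=N^{O(1)}$ budgets. Let
$$w_b=\sum_Ib_IW_I .$$
Let $\mathcal C_b$ be the set of all $\mathrm{rw}(P,L,K)$ such that $L$ is supported on the stretches and $L(I)\le b_I$ for every $I$. Each $q\in\mathcal C_b$ satisfies $q\le w_b$. Every $L$ supported on the stretches obeys some budget.

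**Algorithm.** Draw $m=C\Phi/\epsilon^2$ samples, and let $\hat p$ be their empirical distribution. For each budget $b$, find $q_b\in\mathcal C_b$ that minimizes
$$\sum_{x:\,w_b(x)>0}\frac{(q(x)-\hat p(x))^2}{w_b(x)}$$
to within $\epsilon^2$. This is a convex quadratic program in $L$ of polynomial size. Select one of the $q_b$ by Fact 2, using fresh samples.

If $k$ centers are hidden, compute these candidates for every $K$ in an $(N^{-4}/2)$-net, in $L_1$, of the distributions on at most $k$ nodes, and select among all of them. Such a net of size $N^{O(k)}$ is obtained by rounding.

**Theorem 8** *Let $1/N\le\epsilon\le1/2$. On every graph with at most $N$ nodes, hidden lengths can be $\epsilon$-learned from $O(\Phi/\epsilon^2)$ samples in time $N^{O(1)}$. With $k$ hidden centers as well, $O((\Phi+k\log N)/\epsilon^2)$ samples and time $N^{O(k)}$ suffice.*

To prove this, we show that $w_b$ has bounded mass, and that $\mathcal C_b$ is a small class when errors are measured entrywise against $w_b$. Both steps use Newton's formula: for integers $t\ge a\ge0$,
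$$Q^t=\sum_{i<r}\binom{t-a}{i}(-A)^iQ^a+\sum_{s=a}^{t-r}\binom{t-1-s}{r-1}(-A)^rQ^s . \tag{3}$$

**Lemma 9** $\;\|w_b\|_1\le C$.

**Proof.** It suffices to bound $\|W_I\|_1$ for $I=[a,a+h)$ with $a\ge T_0$. Formula (3) of order two at $t=a+h$, together with (2), gives $h\|AQ^af\|_1\le2+B_2$. Since
$$\max_{s\in I}Q^sf\le Q^af+\sum_{s\in I}|AQ^sf|,$$
the first term of $W_I$ has mass at most $3+B_2$. The second has mass at most $1$ by (2). □

**Lemma 10** *Fix $b$ and $0<\eta\le\epsilon$, and let $d(\eta)=C\Phi\sqrt{\epsilon/\eta}$. There is a family of at most $e^{d(\eta)}$ subspaces, each of dimension at most $d(\eta)$, such that every $q\in\mathcal C_b$ satisfies $|q-v|\le\eta w_b$ for some $v$ in one of them.*

**Proof.** We use the adaptive partitions of Birman and Solomyak [3]. Let $\omega=C\sqrt{n/r}\,(\eta n)^{-1/r}$. For large $C$ we have $\omega\ge1$. Since $(r-1)!\ge(r/2e)^r$, we also have
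$$B_r\,\omega^{-r}/(r-1)!\le\eta .$$

Let $q=\mathrm{rw}(P,L,K)$, where $L$ obeys $b$. In a stretch $I$ of size $h$, recursively halve each dyadic interval $I'$ for which
$$|I'|>1\qquad\text{and}\qquad\frac{L(I')}{b_I}\Big(\frac{|I'|}{h}\Big)^{r-1}>\omega^{-r}.$$
At depth $i$, at most $\min\{2^i,\omega^r2^{-i(r-1)}\}$ intervals are halved. Summing over $i$, at most $4\omega$ are halved in all.

For each final interval $I'$ with left end $a$, and each $t\in I'$, replace $Q^tf$ by the first sum in (3) applied to $f$. Let $v$ be the vector that results from $q$. A singleton contributes no error. Any other final interval contributes, entrywise, at most
$$L(I')\frac{|I'|^{r-1}}{(r-1)!}\sum_{s\in I'}|A^rQ^sf|\le\eta\,b_I\frac{h^{r-1}}{B_r}\sum_{s\in I'}|A^rQ^sf| .$$
Thus $|q-v|\le\eta w_b$.

The vector $v$ lies in a subspace of dimension at most $5r\omega J$ that depends only on the partition. The partition is described by $J$ binary trees with at most $9\omega J$ nodes in all, so there are at most $2^{9\omega J}$ possibilities. Finally,
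$$r\omega J=O\big(n^{3/2}\sqrt r\,(\epsilon n)^{-1/r}(\epsilon/\eta)^{1/r}\big)=O\big(\Phi\sqrt{\epsilon/\eta}\big).$$
The last step uses $r=2$ if $\epsilon n\ge1$, and $(\epsilon n)^{-1/r}\le e$ otherwise. □

**Lemma 11** *If the target $p$ lies in $\mathcal C_b$, then $\|q_b-p\|_1=O(\epsilon)$ with probability at least $0.99$.*

**Proof.** This is a chaining argument of the usual kind for least squares [15]. Write $w=w_b$ and restrict all vectors to its support. Define
$$\langle g,g'\rangle_w=\sum_x\frac{g(x)g'(x)}{w(x)},\qquad\|g\|_*=\|g\|_w+\epsilon\|g/w\|_\infty,\qquad\xi=\hat p-p .$$
If $\|g\|_*\le1$, then $\langle\xi,g\rangle_w$ is a centered average of $m$ independent variables bounded by $1/\epsilon$. Their variance is at most $1$, because $p\le w$. By Bernstein's inequality, for $i\ge0$,
$$\Pr\big[|\langle\xi,g\rangle_w|>\tfrac12\epsilon2^{i/2}\big]\le2\exp(-cm\epsilon^22^{i/2}).$$

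Let $\eta_i=2^{-i}\epsilon$. Let $\mathcal U_i$ consist of all sums of four subspaces taken from the families of Lemma 10 for $\eta_i$ and (if $i\ge1$) $\eta_{i-1}$. The $\|\cdot\|_*$-unit balls of the members of $\mathcal U_i$ have $\frac12$-nets of total size $\exp(O(\Phi2^{i/2}))$. If the constant in $m$ is large enough, a union bound shows that with probability $0.99$,
$$|\langle\xi,g\rangle_w|\le\epsilon2^{i/2}\|g\|_*\qquad\text{for all }i\ge0,\ U\in\mathcal U_i,\ g\in U. \tag{4}$$

Let $\rho=\|q_b-p\|_w$, and let $g_i$ be the difference of the $\eta_i$-approximations of $q_b$ and $p$. Then $g_i\to q_b-p$. By Lemma 9 and the bound $|q_b-p|\le w$,
$$\|g_0\|_*\le\rho+C\epsilon,\qquad\|g_i-g_{i-1}\|_*\le C2^{-i}\epsilon .$$
Comparing the objective at $q_b$ and at $p$, and then using (4), we get
$$\rho^2\le2\langle\xi,q_b-p\rangle_w+\epsilon^2\le2\epsilon\rho+C\epsilon^2 .$$
Hence $\rho=O(\epsilon)$, and $\|q_b-p\|_1\le\|w\|_1^{1/2}\rho=O(\epsilon)$. □

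**Proof** (of Theorem 8)**.** We first dispose of long walks. In the notation of Section 4, every nonzero $c_{xy}$ is at least $N^{-3}$. A unit vector $g\in L^2(\pi)$ orthogonal to $\ker A$ has $|g(x)|\ge1$ at some $x$, and changes sign in the $Q$-component of $x$. Cauchy–Schwarz along a path gives $\mathcal E(g,g)\ge N^{-4}$. So every eigenvalue of $Q$ other than $1$ is at most $1-N^{-4}$.

It follows that replacing all indices $s\ge T_1$ by $T_1-1$ moves the target by at most $2N(1-N^{-4})^{T_1-1}\le N^{-4}/2$. If $K$ is hidden, rounding it to the net moves the target by at most another $N^{-4}/2$. The modified target belongs to one of the classes $\mathcal C_b$ that the algorithm tries.

Since $m\le N^3$, the first $m$ samples can be coupled to equal samples from the modified target, except with probability $1/N$. By Lemma 11, with probability $0.98$ some candidate is within $O(\epsilon)$ of the true target. Selection takes $O(\epsilon^{-2}\log N)$ further samples, or $O(\epsilon^{-2}k\log N)$ with hidden centers. As $\log N=O(\Phi)$, the theorem follows. □

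## 6 LOWER BOUNDS VIA CLOCKS AND CAMOUFLAGE

**Theorem 12** *There is a constant $c>0$ such that the following hold for $N^{-c}\le\epsilon\le c$ and $1\le k\le N^c$.*

*(a) On some connected graph with at most $N$ nodes and one known center, $\epsilon$-learning with hidden lengths requires $\Omega(\Phi/\epsilon^2)$ samples.*

*(b) On some connected graph with at most $N$ nodes, $\epsilon$-learning with $k$ hidden centers requires $\Omega(k\log N/\epsilon^2)$ samples, even if the length is known to be $2$.*

Taking the larger of the two bounds shows that both parts of Theorem 8 are optimal. We build the clocks first, then add the camouflage, and finally reduce to a single center.

### 6.1 CLOCKS

Call vectors $g_1,\dots,g_d$ *$\gamma$-independent* if $\|\sum_i a_ig_i\|_1\ge\gamma\|a\|_1$ for all $a\in\mathbb R^d$. In this section $r$ is a free integer parameter.

Let $X_s$ be the continuous-time walk on $\mathbb Z$ that starts at $0$, moves up at rate $2$ and moves down at rate $1$. Let $\omega_s$ be its law. For $|\lambda|\le1$,
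$$\mathrm E\,e^{\lambda(X_s-s)}\le e^{3s\lambda^2}. \tag{5}$$

**Lemma 13** *For integers $\ell\ge r\ge1$, there are $\Omega(\sqrt{r\ell})$ times $s\in[2\ell,3\ell]$ whose laws $\omega_s$ are $e^{-Cr}$-independent.*

**Proof.** Let $h=\sqrt{\ell/r}$. Consider first one group of times $s_0+jh\in[2\ell,3\ell]$, $0\le j<r$, and let $g=\sum_ja_j\omega_{s_0+jh}$. The Fourier transform of $g$ is $e^{s_0\psi(\theta)}R(e^{h\psi(\theta)})$, where
$$\psi(\theta)=3(\cos\theta-1)+i\sin\theta,\qquad R(\zeta)=\sum_ja_j\zeta^j .$$
Choose $\theta_j\in[0,\pi/2]$ with $\sin\theta_j=j/(rh)$, so that $1-\cos\theta_j\le h^{-2}$. The point $\zeta_j=e^{h\psi(\theta_j)}$ has argument $j/r$ and modulus in $[e^{-3},1]$. Therefore $|\zeta_j-\zeta_{j'}|\ge c|j-j'|/r$. Also $|R(\zeta_j)|\le e^{9r}\|g\|_1$. Lagrange interpolation gives
$$\|a\|_1\le e^{9r}\|g\|_1\sum_{j<r}\frac{(2r/c)^{r-1}}{j!\,(r-1-j)!}\le e^{C_1r}\|g\|_1 .$$

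By (5) with $\lambda=\pm\sqrt{r/\ell}$, we have $\Pr[|X_s-s|\ge B\sqrt{r\ell}]\le2e^{(9-B)r}$ for $s\le3\ell$. Fix the constant $B$ so that this is at most $e^{-C_1r}/4$.

Place $\Omega(\sqrt{\ell/r})$ groups in $[2\ell,3\ell]$, with starting times $(2B+2)\sqrt{r\ell}$ apart. The groups then have disjoint windows in $\mathbb Z$, and each law has mass at most $e^{-C_1r}/4$ outside its group's window. For a combination $\sum_G g_G$ over all groups, with coefficient vector $a$,
$$\Big\|\sum_Gg_G\Big\|_1\ge\sum_G\|g_G\|_1-\tfrac12e^{-C_1r}\|a\|_1\ge\tfrac12e^{-C_1r}\|a\|_1 .\qquad\square$$

**Lemma 14** *There is a constant $C_2$ such that, for all integers $M,r\ge1$ and $\ell\ge C_2r$, there is a bipartite graph with at most $e^{C_2\ell M}$ nodes and the following properties. The two-step matrix $S$ on one side $V$ has diagonal entries at least $3/4$. For some distribution $\kappa$ on $V$ and some positive integers $t_1,\dots,t_d\le e^{C_2\ell M}$ with $d=\Omega(\ell M\sqrt{r\ell})$, the vectors $S^{t_i}\kappa$ are $(e^{-C_2r}/\ell)$-independent.*

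**Proof.** A *clock* is the walk $X$ confined to $\{-\ell,\dots,5\ell\}$ by suppressing moves that leave this set. It is reversible with weights $2^{x+\ell}$. At any fixed time $s$, the applicable statement below holds except with probability $Ce^{-c\ell}$:

- if $s\le3\ell/4$, the clock is below $\ell$;
- if $2\ell\le s\le3\ell$, the clock equals $X_s$ and lies in $[\ell,4\ell]$;
- if $s\ge8\ell$, the clock is above $4\ell$.

Indeed, by (5) and Doob's inequality, $|X_s-s|<\ell/4$ for all $s\le8\ell$ except with probability $2e^{-c\ell}$. On this event the clock follows $X$ until it hits $5\ell$, which happens between times $3\ell$ and $8\ell$. A clock started at $5\ell$ is at $x$ with probability at most $2^{x-5\ell}$ at any time, by stationarity of the weights.

*A continuous-time chain.* Take clocks numbered $j=0,\dots,\ell M-1$, and run clock $j$ at speed $4^{-j}$. The chain has $\ell$ components. Component $i$ is the product of the $M$ independent clocks with $j\equiv i\pmod\ell$. Let $\kappa$ choose a uniform component and set its clocks to $0$.

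Define the *reading* of a state as follows. Find the slowest clock $j$ of its component that is not at $0$. If that clock's position $x$ lies in $[\ell,4\ell]$, the reading is $(j,x)$. In all other cases the reading is $*$.

Consider time $4^js$ with $s\in[2\ell,3\ell]$. Except with probability $Ce^{-c\ell}$, all of the following hold in the chosen component:

- no clock numbered $j+\ell$ or higher has moved;
- its clock numbered in $(j,j+\ell)$, if any, is below $\ell$;
- its slowest clock numbered below $j$, if any, is above $4\ell$.

In this case a component that does not contain clock $j$ reads $*$. So the law of the reading is within $Ce^{-c\ell}$ in $L_1$ of
$$\ell^{-1}\,\delta_j\otimes\omega_s+(1-\ell^{-1})\,\delta_* .$$
Use the times $4^js$ for all $j$ and all $s$ given by Lemma 13. Taking readings cannot increase an $L_1$ norm. Hence the laws of the chain at these times are $\gamma_0$-independent, where
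$$\gamma_0=e^{-Cr}/\ell-Ce^{-c\ell}\ge e^{-Cr}/(2\ell)$$
provided $C_2$ is large.

*A graph.* Let $V$ be the state space and $\mathcal G$ the generator. Let $\varrho(x,y)$ be the jump rates, whose sum over $y$ is at most $4$. Put $z(x)=4^{\ell M}\prod_j2^{x_j+\ell}$, the product being over the clocks of the component of $x$. Then $z(x)\varrho(x,y)$ is an integer and is symmetric in $x,y$.

Let $\Lambda\ge16$ be an integer. Join each pair $x,y$ by $2z(x)\varrho(x,y)$ paths of length two through new nodes. Then attach leaves to $x$ until its degree is $\Lambda z(x)$. The two-step matrix on $V$ is $S=I+\mathcal G/\Lambda$, whose diagonal is at least $3/4$. Since $\|\mathcal G\|_{1\to1}\le8$,
$$\|S^{\lfloor\Lambda t\rfloor}-e^{t\mathcal G}\|_{1\to1}\le(64t+8)/\Lambda .$$
Some $\Lambda=e^{O(\ell M)}$ makes this at most $\gamma_0/2$ at all our times. The graph size and the numbers of steps are then $e^{O(\ell M)}$. □

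### 6.2 CAMOUFLAGE

Independence gives many distributions at $L_1$ distance about $\epsilon$ from one another. We also need their KL-divergences to be $O(\epsilon^2)$. To achieve this, we let very short walks cover the clocks with a background distribution $w$.

Since $L$ and $K$ are sampled independently, the background mass also takes long walks, and these reveal information of their own. So $w$ must conceal its own motion. We obtain it as a fixed point, in the spirit of Lewis's change of density [11].

**Lemma 15** *Suppose the two-step matrix $S$ on one side $V$ of a bipartite graph has diagonal at least $3/4$, and $S^{t_1}\kappa,\dots,S^{t_d}\kappa$ are $\gamma$-independent, with $d\ge2$. Let $0<\beta\le\gamma$. Then there are a distribution $\mu$ and at least $e^d$ length distributions $L$ on $\{1,2,2t_1,\dots,2t_d\}$ such that the distributions $\mathrm{rw}(P,L,\mu)$ have pairwise $L_1$ distance $\Omega(\beta)$ and pairwise KL-divergence $O(\beta^2)$.*

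**Proof.** Let $E=\{a\in\mathbb R^d:\sum_ia_i=0\}$. For a distribution $w$ on $V$ and $a\in E$, put
$$g_a=\sum_ia_iS^{t_i}\kappa,\qquad g'_a=\sum_ia_iS^{t_i}w,\qquad\|a\|_{(w)}=\|g_a\|_1+\|g'_a\|_1 .$$
Then $\gamma\|a\|_1\le\|a\|_{(w)}\le2\|a\|_1$. Let $\mathcal B_w\subset E$ be the unit ball of this norm. For $a$ uniform in $\mathcal B_w$, define
$$\lambda_w(x)=\big(\mathrm E\,g_a(x)^2\big)^{1/2}+\big(\mathrm E\,g'_a(x)^2\big)^{1/2}.$$
By Fact 3, $0<\|\lambda_w\|_1\le C\,\mathrm E\|a\|_{(w)}\le C$. The norm, and hence $\lambda_w$, depends continuously on $w$. By Brouwer's theorem we can fix $w$ with $w=\lambda_w/\|\lambda_w\|_1$.

All $g_a$ and $g'_a$ vanish outside the support of $w$. Define the norm
$$\chi(a)=\Big(\sum_{x:\,w(x)>0}\frac{g_a(x)^2+g'_a(x)^2}{w(x)}\Big)^{1/2}.$$
Then $\mathrm E\,\chi(a)^2\le\|\lambda_w\|_1^2\le C^2$. So $\chi\le2C$ on at least half of the volume of $\mathcal B_w$.

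Tile $\mathbb R^d$ by cubes of side $1/(\gamma d)$. Since $\|a\|_1\le1/\gamma$ on $\mathcal B_w$, at most $2^d\binom{3d}{d}\le16^d$ cubes meet $\mathcal B_w$. Thus one cube contains a part of $\mathcal B_w$ that has relative volume at least $16^{-d}/2$ and on which $\chi\le2C$. Let $\mathcal A$ be a maximal $10^{-4}$-separated subset of this part, in the norm $\|\cdot\|_{(w)}$. Comparing volumes in $E$,
$$|\mathcal A|\ge10^{4(d-1)}16^{-d}/2\ge e^d .$$

Fix $a^\circ\in\mathcal A$. Set $\mu=\frac12\kappa+\frac12Pw$, and for $a\in\mathcal A$ set
$$L_a=\tfrac13\delta_1+\tfrac13\delta_2+\tfrac13\sum_i\Big(\frac1d+\beta(a_i-a_i^\circ)\Big)\delta_{2t_i}.$$
This is a distribution, because $a-a^\circ\in E$ and $|a_i-a^\circ_i|\le1/(\gamma d)$. Let $p_a=\mathrm{rw}(P,L_a,\mu)$. For distinct $a,a'\in\mathcal A$ and $u=a-a'$,
$$p_a-p_{a'}=\tfrac\beta6\,(g_u+Pg'_u).$$
The two terms live on opposite sides of the graph, so they cannot cancel. The bound on the diagonal gives $\|Pg'_u\|_1\ge\|Sg'_u\|_1\ge\frac12\|g'_u\|_1$. Therefore $\|p_a-p_{a'}\|_1\ge10^{-4}\beta/12$.

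The walks of lengths $1$ and $2$ give $p_{a'}\ge\frac16(Sw+PSw)\ge\frac18(w+Pw)$. By Cauchy–Schwarz, $\sum(Pg'_u)^2/(Pw)\le\sum(g'_u)^2/w$. Hence
$$\mathrm{KL}(p_a\|p_{a'})\le\sum_x\frac{(p_a(x)-p_{a'}(x))^2}{p_{a'}(x)}\le8(\beta/6)^2\chi(u)^2=O(\beta^2).\qquad\square$$

### 6.3 FROM STARTING DISTRIBUTIONS TO CENTERS

Suppose every node of a graph is replaced by the same number of copies. The *lift* of a distribution picks a node according to it, and then a uniform copy. Lifting preserves $L_1$ distance and KL-divergence.

**Lemma 16** *Let $\mu_1,\dots,\mu_u$ be distributions on a graph with $N_0$ nodes, let $T\ge1$, and let $0<\tau<1$. There is a connected graph with $\mathrm{poly}(N_0,u,T,1/\tau)$ nodes, including nodes $o_1,\dots,o_u$, such that for $1\le t\le T$ the walk of length $t+1$ from $o_i$ is within $\tau$ in $L_1$ of the lift of $P^t\mu_i$.*

**Proof.** Replace each node by $R^2$ copies and each edge by a complete bipartite graph. Join $o_i$ to $\lfloor R\mu_i(x)\rfloor+1$ copies of each node $x$. The result is connected.

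The first step from $o_i$ reaches a copy of a node whose law is within $2N_0/R$ of $\mu_i$. Each later step goes to some $o_j$ with probability at most $u/R^2$. Otherwise it makes a step of the original walk and lands on a uniform copy. The total error is at most $2N_0/R+2uT/R^2$, which is at most $\tau$ for a polynomially large $R$. □

**Lemma 17** *Let $d\ge2$. Suppose that at least $e^d$ distributions have pairwise $L_1$ distance greater than $3\epsilon$ and pairwise KL-divergence $O(\epsilon^2)$. If each is within $\tau=\epsilon^2/(10d)$ in $L_1$ of a member of a class, then $\epsilon$-learning the class requires $\Omega(d/\epsilon^2)$ samples.*

**Proof.** Suppose a learner uses $m\le d/\epsilon^2$ samples, and run it on one of the given distributions. With probability at least $2/3-m\tau/2\ge0.6$, its output is within $\epsilon+\tau<3\epsilon/2$ of that distribution, and so identifies it. Fano's inequality gives $0.6\,d\le O(m\epsilon^2)+\ln2$. □

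**Proof** (of Theorem 12)**.** (a) Let $\beta=C\epsilon$, with $C$ so large that the distances in Lemma 15 exceed $3\epsilon$. Let $n_0=\lfloor c_0\ln N\rfloor$ for a small constant $c_0$, and take $c$ much smaller than $c_0$. We choose the parameters of Lemma 14 in two cases.

If $e^{-C_2}/\beta\le n_0$, take
$$r=1,\qquad\ell=\lfloor e^{-C_2}/\beta\rfloor,\qquad M=\lfloor n_0/\ell\rfloor .$$
Then $\ell\ge C_2$ because $\epsilon\le c$, and $d=\Omega(\epsilon^{-1/2}\ln N)=\Omega(\Phi)$.

Otherwise, take
$$\ell=n_0,\qquad M=1,\qquad r=\big\lfloor C_2^{-1}\ln(1/(\beta n_0))\big\rfloor\ge1 .$$
Then $\ell\ge C_2r$ because $\epsilon\ge N^{-c}$. Also $r=\Omega(\ln(1+1/(\epsilon\ln N)))$, so $d=\Omega(n_0^{3/2}\sqrt r)=\Omega(\Phi)$.

In both cases $\ell M\le n_0$ and $e^{-C_2r}/\ell\ge\beta$. Apply Lemma 15, and then Lemma 16 to the single distribution $\mu$, with $T=2\max_it_i$ and $\tau=\epsilon^2/(10d)$. The resulting graph has $N^{O(c_0+c)}\le N$ nodes. Increase all lengths by one and apply Lemma 17.

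(b) Let $s=\lfloor c\ln N\rfloor$. Take a perfect matching whose left nodes are $(i,j,\pm)$ for $i\le k$ and $j\le s$. For $i\le k$ and $\sigma\in\{-1,1\}^s$, let
$$\mu_{i,\sigma}(i,j,\pm)=(1\pm7\epsilon\sigma_j)/(2s).$$
Apply Lemma 16 to these $k2^s$ distributions, with $T=1$ and $\tau=\epsilon^2/(10d)$, where $d=ks/8$. The graph has $N^{O(c)}\le N$ nodes.

By the Gilbert–Varshamov bound, there are at least $e^d$ sign arrays $(\sigma^1,\dots,\sigma^k)$ that differ pairwise in at least $ks/4$ positions. The corresponding distributions $\frac1k\sum_iP\mu_{i,\sigma^i}$ have pairwise $L_1$ distance at least $3.5\epsilon$ and KL-divergence $O(\epsilon^2)$. The lift of each is within $\tau$ of the walk of length $2$ from a uniform choice among the $k$ centers $o_{i,\sigma^i}$. Lemma 17 completes the proof. □
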